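# The Worst-Case Stopping Time of the Relative-Change Test for Forward–Backward and Accelerated Viscosity Methods Started at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how long three methods for convex composite minimization, started at the origin, can run before the test $\|x_k-x_{k-1}\|\le\epsilon\|x_k\|$ is met. With a step size at most $1/L$, the worst case over all problems is $1/\epsilon+O(1)$ iterations for forward–backward splitting and $2/\epsilon-\frac12\log(1/\epsilon)+O(1)$ for FISTA. Our main result concerns the accelerated viscosity forward–backward method (AVFBM) of Hanjing, Bussaban and Suantai. We take FISTA momentum with safeguard $\tau/k^2$, $\tau>0$, a contraction $\eta I$, and viscosity weights $ak^{-p}$ with $1\le p<2$. The other parameters converge at rate $O(1/k)$ to suitable limits. The worst-case stopping time then has exact order $\epsilon^{-2/p}$, which is $\epsilon^{-2}$ for the published parameters. The upper bound does not require a minimizer. The lower bound uses smooth coercive functions in finite dimension.

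**Keywords:** Hilbert space; viscosity forward–backward algorithm; FISTA; stopping criterion; worst-case analysis

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Image deblurring and the training of extreme learning machines both lead to the LASSO problem

$$\min_x\ \|Bx-u\|_2^2+\lambda_0\|x\|_1. \tag{1}$$

It is an instance of the model

$$\min_{x\in\mathcal H}\ F(x):=\phi_1(x)+\phi_2(x). \tag{2}$$

Here $\mathcal H$ is a real Hilbert space, $\phi_1$ is convex with an $L$-Lipschitz gradient, and $\phi_2$ is proper, convex and lower semicontinuous. Write $T_c=prox_{c\phi_2}(I-c\nabla\phi_1)$. Forward–backward splitting (FBS) is the iteration

$$x_{k+1}=T_cx_k. \tag{3}$$

Beck and Teboulle [1] accelerated it by inertia. Their method, FISTA, sets $x_1=T_cx_0$, $t_1=1$ and

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \mu_k=\frac{t_k-1}{t_{k+1}},\qquad x_{k+1}=T_c\big(x_k+\mu_k(x_k-x_{k-1})\big). \tag{4}$$

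In 2022, Hanjing, Bussaban and Suantai [2] combined safeguarded inertia, three forward–backward steps and Moudafi's viscosity term [3]. They proved that the resulting method, AVFBM, converges strongly. They compared it with FISTA by running both until the relative change became small:

$$\|x_k-x_{k-1}\|\le\epsilon\|x_k\|. \tag{5}$$

Their Table 3 shows a regularity that they do not discuss. Across six datasets, six tolerances and both methods, every completed run takes at most $1.11/\epsilon$ iterations. This suggests a question. *Is the stopping time of (5) bounded in terms of $\epsilon$ alone, and if so, is the bound of order $1/\epsilon$?*

The decay of $\|x_k-x_{k-1}\|$ on a fixed solvable problem is well studied. Attouch and Peypouquet [4] proved the rate $o(1/k)$ for a more strongly damped variant of FISTA. For inertial methods with one forward–backward step and Tikhonov weights of order $k^{-p}$, Li, He and Xiao [5] recently obtained $o(k^{-p/2})$; see also Shehu [6] for $p=2$. These estimates depend on the problem, in particular on the distance to a minimizer, which can be far larger than $\|x_k\|$. They therefore give no uniform bound for (5). For FISTA itself, the inequality that we need is available in other forms in [7,8]. We know of no corresponding bound for inertial viscosity methods, and of no earlier determination of the worst-case stopping time.

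In this paper, we answer the question for the starting point $0$. FBS and FISTA obey a $1/\epsilon$ law. For AVFBM with the parameters of [2], the stopping time is also bounded in terms of $\epsilon$ alone, but its exact order is $\epsilon^{-2}$. More generally, the order is $\epsilon^{-2/p}$ under conditions (C1)–(C3) below with $\tau>0$.

Section 2 collects notation and known lemmas. Section 3 contains the theorems and their proofs. Section 4 relates them to the experiments in [2], and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $d_k=x_k-x_{k-1}$;
- $N(\epsilon)$ is the least index of a computed iterate that satisfies (5);
- $N^*(\epsilon)$ is the supremum of $N(\epsilon)$ over all $\mathcal H$ and all problems (2) with a given $L$, for a method started at $0$.

For $x,y\in\mathcal H$ we have

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2\quad(s\in\mathbb R), \tag{6}$$

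$$\|x+y\|^2\ge(1-s)\|x\|^2-s^{-1}\|y\|^2\quad(s>0). \tag{7}$$

The sequence in (4) satisfies $t_{k+1}(t_{k+1}-1)=t_k^2$, $(k+1)/2\le t_k\le k$, and $t_{k+1}-t_k=\frac12+\frac1{8t_k}+O(k^{-3})$. Consequently,

$$t_k=\tfrac k2+\tfrac14\log k+O(1),\qquad \tfrac1k\le1-\mu_k=O(\tfrac1k),\qquad \mu_{k+1}-\mu_k=O(k^{-2}). \tag{8}$$

For $\ell>0$, let $\mathcal A(\ell)$ be the class of averaged operators $U$ satisfying
$$\|Ux-Uy\|^2+\ell^{-1}\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2 .$$
This class is convex, contains $I$ and increases with $\ell$. A composition of members of $\mathcal A(\ell)$ and $\mathcal A(\ell')$ lies in $\mathcal A(\ell+\ell')$. Moreover, $T_c\in\mathcal A(2)$ for $0<c\le1/L$; see [9].

**Lemma 1** ([1]). *If $0<c\le1/L$, $w\in\mathcal H$ and $v\in\operatorname{dom}F$, then*
$$2c\,(F(T_cw)-F(v))\le\|w-v\|^2-\|T_cw-v\|^2 .$$

**Lemma 2.** *For $c,c'>0$, we have $\|T_{c'}w-T_cw\|\le|1-c'/c|\,\|w-T_cw\|$.*

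**Proof.** The vector $\xi=(w-T_cw)/c-\nabla\phi_1(w)$ lies in $\partial\phi_2(T_cw)$. Hence $T_cw=prox_{c'\phi_2}(T_cw+c'\xi)$, and this standard estimate follows from nonexpansiveness of $prox_{c'\phi_2}$. $\square$

**Lemma 3** (cf. [10]). *Let $(x_i,g_i,\varphi_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. Suppose that all the slacks*
$$\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle-\tfrac1{2L}\|g_i-g_j\|^2$$
*are nonnegative. Then there is a coercive convex function $\phi$ with $L$-Lipschitz gradient such that $\nabla\phi(x_i)=g_i$ for all $i$.*

**Proof.** Let $h$ be the maximum of $\|x\|^2-A$ and the affine functions $\varphi_j+\frac1{2L}\|g_j\|^2+\langle g_j,x-x_j\rangle$. For large $A$, the hypothesis says that the $i$th affine function attains this maximum at $x_i-g_i/L$. Thus $g_i\in\partial h(x_i-g_i/L)$. The Moreau envelope $\phi(x)=\min_y\{h(y)+\frac L2\|x-y\|^2\}$ has the required properties. $\square$

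## 3. Main Results

We first treat FBS and FISTA, which serve as benchmarks. An equivalent form of the inequality in (ii) appears in [8].

**Theorem 4.** *Let $0<c\le1/L$ and $x_0=0$.*

(i) *FBS satisfies $(k-1)\|d_k\|\le\|x_k\|$, and $1/\epsilon\le N^*(\epsilon)\le1/\epsilon+2$.*

(ii) *FISTA satisfies $(t_k-1)\|d_k\|\le\|x_k\|$. Moreover, $N^*(\epsilon)\le\lceil2/\epsilon\rceil+1$, and $N^*(\epsilon)=2/\epsilon-\frac12\log(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

**Proof.** (i) We use a refined descent inequality, cf. [11]. For $i\ge2$, put $\xi=-d_i/c-\nabla\phi_1(x_{i-1})+\nabla\phi_1(x_i)$. Then $\xi-\nabla\phi_1(x_i)\in\partial\phi_2(x_i)$. Hence $x_i=prox_{c\phi_2}(x_i-c\nabla\phi_1(x_i)+c\xi)$, and so $\|d_{i+1}\|\le c\|\xi\|$. Convexity and smoothness give
$$F(x_{i-1})-F(x_i)\ge-\langle\xi,d_i\rangle+\tfrac1{2L}\|\nabla\phi_1(x_{i-1})-\nabla\phi_1(x_i)\|^2 .$$
Since $c\le1/L$,

$$2c\,(F(x_{i-1})-F(x_i))\ge-2\langle c\xi,d_i\rangle+\|d_i+c\xi\|^2\ge\|d_i\|^2+\|d_{i+1}\|^2. \tag{9}$$

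The norms $\|d_i\|$ are nonincreasing. Thus $2c(F(x_j)-F(x_k))\ge(2(k-j)-1)\|d_k\|^2$ for $1\le j<k$. Summing Lemma 1 with $w=x_{j-1}$ and $v=x_k$ over these $j$ gives $(k-1)^2\|d_k\|^2\le\|x_k\|^2$. For the lower bound, take $\phi_1(x)=-x/c$ and $\phi_2=0$ on $\mathbb R$, so that $x_k=k$.

(ii) The usual FISTA estimate holds for every $v\in\operatorname{dom}F$, by Lemma 1 and [7, Lemma 3.2(ii)]:

$$2ct_k^2(F(x_k)-F(v))+\|x_k+(t_k-1)d_k-v\|^2\le\|v\|^2. \tag{10}$$

Taking $v=x_k$ proves the inequality. In the linear example above, $d_1=1$ and $d_{k+1}=1+\mu_kd_k$. Induction gives $x_k+(t_k-1)d_k=t_k^2$ and $d_k\ge t_k/2$, whence $x_k\le(t_k+1)d_k$. Therefore $N^*(\epsilon)$ lies between the first indices at which $t_k\ge1/\epsilon-1$ and $t_k\ge1/\epsilon+1$. Now use $t_k\ge(k+1)/2$ and (8). $\square$

The linear example can be made coercive by changing it far from the iterates.

We now turn to AVFBM and assume the following:

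- **(C1)** The contraction is $g(x)=\eta x$ with $0\le\eta<1$, and $\alpha_k=ak^{-p}$ with $0<a<1$ and $1\le p<2$.
- **(C2)** We have $\lambda_k,\sigma_k,\beta_k,\gamma_k\in(0,1)$, $\alpha_k+\beta_k+\gamma_k=1$ and $c_k\in(0,2/L)$. The sequences $\beta_k$, $\lambda_k-\lambda$, $\sigma_k-\sigma$ and $c_k-c$ are $O(1/k)$, where $\lambda,\sigma\in(0,1)$ and $0<c\le1/L$.
- **(C3)** The momentum $\mu_k$ is given by (4), and $\tau_k=\tau/k^2$ with $\tau\in[0,\infty]$.

The parameters used in [2] satisfy these conditions with $p=1$, $a=1/50$, $\eta=0.95$, $\lambda=0.5$, $\sigma=0.99$, $c=1/L$ and $\tau=10^{15}$. The value $\tau=0$ removes the inertia, and $\tau=\infty$ removes the safeguard.

> **Algorithm 1** (AVFBM [2], started at the origin).
>
> **Initialization:** $x_0=x_1=0$. For $k\ge1$, perform the following steps.
>
> **Step 1.** Set $\theta_k=\min\{\mu_k,\tau_k/\|d_k\|\}$ if $d_k\ne0$, and $\theta_k=\mu_k$ otherwise.
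>
> **Step 2.** Compute
> $$\begin{cases}w_k=x_k+\theta_kd_k,\\ z_k=(1-\lambda_k)w_k+\lambda_kT_{c_k}w_k,\\ y_k=(1-\sigma_k)T_{c_k}w_k+\sigma_kT_{c_k}z_k,\\ x_{k+1}=\alpha_kg(w_k)+\beta_kT_{c_k}z_k+\gamma_kT_{c_k}y_k.\end{cases}$$

The test (5) is applied from $k=2$ on. From here on, constants and thresholds such as "large $k$" depend only on the parameters in (C1) and (C2). They never depend on $\tau$, $\mathcal H$, $\phi_1$ or $\phi_2$. The letter $C$ denotes such a constant and may change from line to line.

**Theorem 5.** *Assume (C1)–(C3). There are $C$ and $k_0$ such that, for every problem (2), solvable or not, Algorithm 1 satisfies*
$$\|x_k-x_{k-1}\|\le Ck^{-p/2}\|x_k\|\qquad(k\ge k_0).$$
*If $\tau=0$, then $k^{-p/2}$ can be replaced by $k^{-1}$.*

**Theorem 6.** *Assume (C1)–(C3) and $\tau>0$. There is $c_*>0$ with the following property. For every $N$, there is a finite-dimensional problem (2), with $\phi_1$ coercive and $\phi_2=0$, for which Algorithm 1 satisfies*
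$$\|x_k-x_{k-1}\|>c_*k^{-p/2}\|x_k\|\qquad(2\le k\le N).$$

**Corollary 7.** *Under (C1)–(C3) with $\tau>0$, Algorithm 1 has $N^*(\epsilon)=\Theta(\epsilon^{-2/p})$ as $\epsilon\to0$. For the parameters of [2], $N^*(\epsilon)=\Theta(\epsilon^{-2})$.*

### 3.1. Proof of the Upper Bound

As in (10), we want to use a point of the trajectory as the comparison point. We therefore need estimates that hold for arbitrary $v$, when $F(\cdot)-F(v)$ may be negative.

Put $T=T_c$. For $w\in\mathcal H$, define
$$z=(1-\lambda)w+\lambda Tw,\qquad y=(1-\sigma)Tw+\sigma Tz,\qquad Sw=Ty .$$
Then $S\in\mathcal A(6)$. Set $f=2c(2+\sigma\lambda)F$ and $\kappa=\sigma\lambda^2(1-\lambda)$.

**Lemma 8.** *Let $w\in\mathcal H$, $v\in\operatorname{dom}F$ and $\rho=\|w-Tw\|$. Then*

$$f(Sw)-f(v)\le\|w-v\|^2-\|Sw-v\|^2-\kappa\rho^2, \tag{11}$$

$$\sqrt\kappa\,\rho\le\|w-Sw\|\le3\rho. \tag{12}$$

**Proof.** Let $\Phi=2c(F-F(v))$ and $\bar\Phi=(1-\sigma)\Phi(Tw)+\sigma\Phi(Tz)$. Lemma 1 and (6) give, successively,
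$$\begin{aligned}\|z-v\|^2&\le\|w-v\|^2-\lambda\Phi(Tw)-\lambda(1-\lambda)\rho^2,\\ \|y-v\|^2&\le\|w-v\|^2-\bar\Phi-\sigma\lambda\Phi(Tw)-\sigma\lambda(1-\lambda)\rho^2,\\ \|Sw-v\|^2&\le\|y-v\|^2-\Phi(Sw).\end{aligned}$$
Convexity, together with Lemma 1 for the pairs $(y,y)$ and $(z,Tw)$, gives
$$\Phi(Sw)\le\Phi(y)\le\bar\Phi\le\Phi(Tw)+(1-\lambda)^2\rho^2 .$$
Substituting these lower bounds for $\bar\Phi$ and $\Phi(Tw)$ proves (11). The first inequality in (12) is the case $v=Sw$. The second follows from $\|y-w\|\le2\rho$ and $\|Sw-Tw\|\le\|y-w\|$. $\square$

Next, we view Algorithm 1 as a perturbation of an iteration of $S$. Put
$$b=(1-\eta)a\in(0,1),\quad b_k=bk^{-p},\quad h_k=\frac{b_k}{1-b_k},\quad \delta_k=k^{p/2-1},$$
$$u_{k+1}=Sw_k,\qquad \rho_k=\|w_k-Tw_k\|,\qquad r=\|T0\|.$$
The point $(1+h_k)x_{k+1}$ is a convex combination of $w_k$, $T_{c_k}z_k$ and $T_{c_k}y_k$, and the first two weights are $O(1/k)$. Apply Lemma 2 and (C2) to the three steps in turn, using $\|x-Tx\|\le\rho_k+2\|x-w_k\|$. This shows that all intermediate points lie within $C\rho_k$ of $w_k$, and that $\|T_{c_k}y_k-Sw_k\|\le C\rho_k/k$. Hence

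$$(1+h_k)x_{k+1}=u_{k+1}+e_k,\qquad\|e_k\|\le C\rho_k/k. \tag{13}$$

Since $\rho_k\le r+2\|w_k\|$, induction also gives, for each fixed $k$,

$$\|x_k\|+\|w_k\|+\rho_k\le C_kr. \tag{14}$$

Fix $b'\in(0,b)$ with $432(b-b')^2\le\kappa b$, and put
$$q_k=1+b'k^{-p},\qquad \pi_k=(1-\delta_kk^{-p})(1+h_k).$$
Then $q_k\le\min\{\pi_k,2\}$ for large $k$. For $v\in\operatorname{dom}F$, define
$$\Delta_{k+1}(v)=\frac{f(u_{k+1})-f(v)}{q_k},\qquad Q_{k+1}=\frac{\pi_kh_k\|x_{k+1}\|^2+\frac\kappa2\rho_k^2}{q_k},$$
$$D_k=\Delta_k(v)+Q_k,\qquad P_k=Q_k+\|d_k\|^2 .$$
For large $k$, these definitions and (13) give

$$Q_k\ge h_{k-1}\|x_k\|^2+\tfrac\kappa4\rho_{k-1}^2,\qquad \|x_k\|^2+\|u_k\|^2\le Ck^pQ_k. \tag{15}$$

**Lemma 9.** *There is $k_1$ such that, for all $k\ge k_1-1$ and $v\in\operatorname{dom}F$, (15) holds and*

$$q_k\big(D_{k+1}+\|d_{k+1}\|^2\big)\le D_k+\|w_k-x_k\|^2+Ck^{-2p}\|v\|^2, \tag{16}$$

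$$q_k\big(D_{k+1}+\|x_{k+1}-v\|^2\big)\le\|w_k-v\|^2+Ck^{-p}\|v\|^2. \tag{17}$$

**Proof.** Let $y\in\operatorname{dom}F$ and $y'\in\mathcal H$. By (12), replacing $y$ by $y'$ changes $\|w_k-y\|^2-\|u_{k+1}-y\|^2$ by at most
$$6\rho_k\|y-y'\|\le\tfrac\kappa4\rho_k^2+\tfrac{36}\kappa\|y-y'\|^2 .$$
By (13), (7) with $s=\delta_kk^{-p}$, and (6),
$$\|u_{k+1}-y'\|^2\ge\pi_k\|x_{k+1}-y'\|^2+\pi_kh_k\|x_{k+1}\|^2-h_k\|y'\|^2-C\delta_k\rho_k^2 .$$
Since $\delta_k\to0$, (11) yields, for large $k$,

$$q_k\big(D_{k+1}+\|x_{k+1}-y'\|^2\big)\le f(y)-f(v)+\|w_k-y'\|^2+h_k\|y'\|^2+\tfrac{36}\kappa\|y-y'\|^2. \tag{18}$$

The choice $y=y'=v$ gives (17).

For (16), take $y'=x_k$ and $y=q_{k-1}^{-1}u_k+(1-q_{k-1}^{-1})v$. Convexity gives $f(y)-f(v)\le\Delta_k(v)$. By (13), for large $k$,
$$\|y-x_k\|\le2(b-b')k^{-p}\|x_k\|+C\rho_{k-1}/k+Ck^{-p}\|v\| .$$
Also $h_{k-1}-h_k\ge bk^{-p-1}\ge bk^{-2p}$. The choice of $b'$ and (15) now give
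$$h_k\|x_k\|^2+\tfrac{36}\kappa\|y-x_k\|^2\le Q_k+Ck^{-2p}\|v\|^2$$
for large $k$. Substitute this into (18). $\square$

Let $n$ be the least $k\ge k_1$ with $\tau_k\le\|d_k\|$, and put $n=\infty$ if there is none. Then $\theta_k=\mu_k$ for $k_1\le k<n$.

**Lemma 10.** *There is a constant $\nu>0$ such that, for $k_1\le k\le n$ and $v\in\operatorname{dom}F$,*

$$\Delta_k(v)+(1+\nu)P_k\le Ck^{-p}(\|v\|^2+r^2). \tag{19}$$

**Proof.** Let $E_k=t_k^2D_k+\|x_k+(t_k-1)d_k-v\|^2$. For $k_1\le k<n$, write $t=t_{k+1}$ and add $t(t-1)$ times (16) to $t$ times (17). By (6),
$$q_k\big(E_{k+1}+(t-1)\|x_k-v\|^2\big)\le E_k+(t-1)\|x_k-v\|^2+Ck^{1-p}\|v\|^2 .$$
Thus $E_{k+1}\le\max\{E_k,0\}+Ck^{1-p}\|v\|^2$. By (14) and (17), $E_{k_1}\le C(\|v\|^2+r^2)$. It follows that $E_k\le Ck^{2-p}(\|v\|^2+r^2)$.

Apply (7) with $x=(t_k-1)d_k$, $y=x_k-v$ and $s=\delta_k$. Dividing by $t_k^2$ and using (15), we get

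$$\Delta_k(v)+(1-C\delta_k)P_k\le Ck^{-p}(\|v\|^2+r^2). \tag{20}$$

Now use (20) at $v'=(1-2\nu)v+2\nu u_k$, where $0<\nu<1/4$. Convexity gives $\Delta_k(v')\ge(1-2\nu)\Delta_k(v)$, and (15) gives $\|v'\|^2\le2\|v\|^2+C\nu^2k^pP_k$. Hence
$$(1-2\nu)\Delta_k(v)+(1-C\delta_k-C\nu^2)P_k\le Ck^{-p}(\|v\|^2+r^2).$$
Fix $\nu$ so that $C\nu^2\le\nu/2$. If $C\delta_k\le\nu/2$, division by $1-2\nu$ proves (19). For the finitely many other $k$, (14) gives $P_k\le Cr^2$, and (19) follows from (20). $\square$

**Proof of Theorem 5.** Fix a large $m$, and put $v=u_m$ and $R=\|u_m\|+r$. Then $\Delta_m(v)=0$. We claim that

$$\|d_m\|+\rho_{m-1}\le Cm^{-p/2}R, \tag{21}$$

with $m^{-1}$ in place of $m^{-p/2}$ when $\tau=0$.

The claim implies the theorem. Indeed, (12) gives $r\le\rho_{m-1}+2\|w_{m-1}\|\le7\rho_{m-1}+2\|u_m\|$. By (13) and (21),
$$R\le C(\|x_m\|+\rho_{m-1})\le C\|x_m\|+Cm^{-p/2}R .$$
So $R\le C\|x_m\|$ for large $m$.

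If $m\le n$, then (21) follows from (19) and (15). Assume from now on that $m>n$.

*Step 1: the state at time $n$.* Put $U_k=D_k+\|d_k\|^2$. We have $D_m\ge0$ and $\|w_k-x_k\|\le\|d_k\|$. Also $\prod_{i=k}^{j-1}q_i\le C(j/k)^b$ and $2p-b>1$. Iterating (16) backwards from $m$ therefore gives

$$U_k\ge D_k+\|w_k-x_k\|^2\ge-CR^2\sum_{j\ge k}j^{-2p}(j/k)^b\ge-Ck^{-p}R^2\quad(n\le k\le m). \tag{22}$$

On the other hand, (19) says that $U_n+\nu P_n\le Cn^{-p}R^2$. Hence $P_n\le Cn^{-p}R^2$, and

$$U_n\le Cn^{-p}R^2,\qquad\|x_n\|\le CR,\qquad\tau_n\le\|d_n\|\le Cn^{-p/2}R. \tag{23}$$

By (16), $U_{k+1}\le\max\{U_k,0\}+Ck^{-2p}R^2$, so $P_m=U_m\le Cn^{-p}R^2$. This proves (21) if $m\le4n$. When $\tau=0$ we have $n=k_1$, so this case does not arise for large $m$.

Assume now that $m>4n$, and put $\bar R=R+\tau/n$. By (23), $\bar R\le Cm^{1-p/2}R$, and $\bar R=R$ if $\tau=0$. It suffices to show that $\|d_m\|+\rho_{m-1}\le C\bar R/m$.

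*Step 2: some late step is short.* Let $A=\max_{n\le k\le m}\|x_k-v\|$. Add $k$ times (16) to (17), and use $\|w_k-x_k\|\le\tau_k$. The terms involving $\|v\|^2$ total at most $C'(q_k-1)R^2$ for a constant $C'$. Thus $V_k=kD_k+\|x_k-v\|^2-C'R^2$ satisfies

$$q_k\big(V_{k+1}+k\|d_{k+1}\|^2\big)\le V_k+2A\tau_k+(k+1)\tau_k^2\quad(n\le k<m). \tag{24}$$

By (23), $V_n\le CR^2$. Summing the errors in (24) gives $V_k\le C(\bar R^2+A\bar R)$. By (22), $V_k\ge\|x_k-v\|^2-C\bar R^2$. Therefore $A\le C\bar R$ and $|V_k|\le C\bar R^2$.

Sum (24) over $m/2\le k<m$, where $\sum(q_k-1)\le C$. We get $\sum k\|d_{k+1}\|^2\le C\bar R^2$. So, for any sufficiently large constant $K$, there is $j\in(m/2,m]$ with $\|d_j\|\le K\bar R/m$. Take the last such $j$.

*Step 3: the following steps remain short.* For $m/4\le k<m$, (12) and (13) give
$$\sqrt\kappa\,\rho_k\le\tau_k+\|d_{k+1}\|+h_k\|x_{k+1}\|+C\rho_k/k .$$
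Since $\tau_k\le\bar R/k$ and $\|x_{k+1}\|\le C\bar R$,

$$\rho_k\le C(\|d_{k+1}\|+\bar R/m). \tag{25}$$

Put $\bar d_{k+1}=Sw_k-Sw_{k-1}$. Subtracting consecutive instances of (13) and using (25), we obtain

$$\|d_{k+1}-\bar d_{k+1}\|\le\frac Cm\Big(\|d_k\|+\|d_{k+1}\|+\frac{\bar R}m\Big)\quad(m/2<k<m). \tag{26}$$

Since $\|\bar d_{k+1}\|\le\|d_k\|+\tau_k+\tau_{k-1}$, it follows that $\|d_k\|\le C\bar R/m$ for $j\le k\le\min\{j+2,m\}$.

For $j<k\le m$ we have $\|d_k\|>K\tau_k/2$. The safeguard is then active, and $w_k-x_k=\tau_kd_k/\|d_k\|$. For $j+2\le k<m$, the vector $\iota=w_k-w_{k-1}-d_k$ therefore satisfies
$$\langle d_{k-1},\iota\rangle\le0,\qquad\|\iota\|\le\tfrac4K\|d_k-d_{k-1}\|+C\bar R/m^2 .$$
Let $Z_k=(\|d_k\|^2+\frac1{12}\|d_k-d_{k-1}\|^2)^{1/2}$. Because $S\in\mathcal A(6)$, for $K$ large enough,
$$\begin{aligned}\|\bar d_{k+1}\|^2+\tfrac1{12}\|\bar d_{k+1}-d_k\|^2&\le\|d_k+\iota\|^2+\tfrac16\|\iota\|^2\\&\le\|d_k\|^2+2\|d_k-d_{k-1}\|\,\|\iota\|+2\|\iota\|^2\\&\le Z_k^2+C\bar R^2/m^4 .\end{aligned}$$
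With (26), this gives $Z_{k+1}\le(1+C/m)Z_k+C\bar R/m^2$. Iterating from $k=j+2$ yields $\|d_m\|\le C\bar R/m$. By (25), the same bound holds for $\rho_{m-1}$. $\square$

### 3.2. Proof of the Lower Bound

We prescribe a trajectory and then interpolate a convex function along it, as was done for the heavy-ball method in [12]. Our trajectory combines a slow drift with an oscillation along a curve whose inner products are Gaussian. Such curves also appear in the counterexample of [13].

**Proof of Theorem 6.** *Step 1: prescribing a trajectory.* Given a sequence $\{X_k\}$ with $X_0=X_1=0$, put
$$W_k=X_k+\mu_k(X_k-X_{k-1}),\qquad s_k=c_k[\beta_k(1+\lambda_k)+\gamma_k(2+\sigma_k\lambda_k)].$$
Then $s_k=s+O(1/k)$, where $s=c(2+\sigma\lambda)$. Define $G_k$ by

$$\begin{aligned}s_kG_k&=(1-b_k)W_k-X_{k+1}\\&=-(X_{k+1}-2X_k+X_{k-1})-b_kX_k-\big(1-(1-b_k)\mu_k\big)(X_k-X_{k-1}).\end{aligned} \tag{27}$$

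Let $W_{k,i}=W_k-c_{k,i}G_k$, where $(c_{k,1},c_{k,2},c_{k,3})=(0,\ c_k\lambda_k,\ c_k(1+\sigma_k\lambda_k))$. Suppose that $\phi_2=0$ and $\nabla\phi_1(W_{k,i})=G_k$ for all $k,i$. By induction, Algorithm 1 with $\theta_k=\mu_k$ then has $x_k=X_k$ and $(w_k,z_k,y_k)=(W_{k,1},W_{k,2},W_{k,3})$.

Define $\varphi_1=0$ and
$$\varphi_{k+1}=\varphi_k+\tfrac12\langle G_k+G_{k+1},W_{k+1}-W_k\rangle,\qquad \mathcal B(k,j)=\varphi_k-\varphi_j-\langle G_j,W_k-W_j\rangle .$$
For the triples $(W_{k,i},\,G_k,\,\varphi_k-c_{k,i}\|G_k\|^2)$, the slacks in Lemma 3 equal
$$\mathcal B(k,j)-c_{k,i}\langle G_k-G_j,G_k\rangle-\tfrac1{2L}\|G_k-G_j\|^2 .$$
They are nonnegative whenever

$$\mathcal B(k,j)\ge\tfrac5L\|G_k-G_j\|\,(\|G_k\|+\|G_j\|). \tag{28}$$

*Step 2: the choice of $X_k$.* Let $\Gamma(\vartheta)\in L^2(\mathbb R)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-\vartheta)^2}$. Then $\langle\Gamma(\vartheta),\Gamma(\vartheta+u)\rangle=e^{-u^2/2}$. All derivatives of $\Gamma$ have constant norm, and $\Gamma(\vartheta)\rightharpoonup0$ as $\vartheta\to\infty$. With $\Lambda=-\Gamma''-b\Gamma$, we have
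$$\langle\Lambda(\vartheta),\Gamma(\vartheta+u)\rangle=\Psi(u):=(1-b-u^2)e^{-u^2/2}.$$
Hence $\langle\Lambda(\vartheta),\Gamma'(\vartheta)\rangle=0$ and $\langle\Lambda'(\vartheta),\Gamma'(\vartheta+u)\rangle=-\Psi''(u)$. Since $-\Psi''(0)=3-b>2$, we can fix $u_*>0$ such that $-\Psi''\ge2$ on $[-u_*,u_*]$.

Put $\omega_k=k^{-p/2}$ and $\vartheta_k=k^{1-p/2}/(1-p/2)$. Note that $\omega_k\le\delta_k$ and $\omega_k\delta_k=1/k$. For a constant $M\ge1$ to be chosen, define
$$X_k=(M\xi_k,Y_k)\in\mathbb R\times L^2(\mathbb R),\qquad\xi_k=k^{p/2}-1,\qquad Y_k=k^{p/2}\Gamma(\vartheta_k)\qquad(k\ge2).$$
Superscripts $\xi$ and $Y$ denote the quantities of Step 1 for these two sequences. Thus $\varphi=M^2\varphi^\xi+\varphi^Y$ and $\mathcal B=M^2\mathcal B^\xi+\mathcal B^Y$.

If $k$ is treated as a real variable, the $i$th derivative of $Y_k$ is $\omega_k^{i-1}(\Gamma^{(i)}(\vartheta_k)+O(\delta_k))$. Finite differences are averages of derivatives. So (8) and (27) give, with $\Gamma$ and $\Lambda$ evaluated at $\vartheta_k$,

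$$\begin{aligned}W_k^Y&=\omega_k^{-1}(\Gamma+O(\delta_k)),&W_{k+1}^Y-W_k^Y&=\Gamma'+O(\delta_k),\\ sG_k^Y&=\omega_k(\Lambda+O(\delta_k)),&s(G_{k+1}^Y-G_k^Y)&=\omega_k^2(\Lambda'+O(\delta_k)).\end{aligned} \tag{29}$$

Similarly,

$$\begin{aligned}W_k^\xi&=\omega_k^{-1}(1+O(\delta_k)),&W_{k+1}^\xi-W_k^\xi&=\tfrac p2\delta_k(1+O(\delta_k)),\\ sG_k^\xi&=-b\omega_k(1+O(\delta_k)),&G_{k+1}^\xi-G_k^\xi&=O(\omega_k^2\delta_k).\end{aligned} \tag{30}$$

Consequently,

$$s(\varphi_{k+1}^\xi-\varphi_k^\xi)=-\frac{bp}{2k}(1+O(\delta_k)),\qquad\varphi_{k+1}^Y-\varphi_k^Y=O(1/k). \tag{31}$$

We also have $G_k^\xi<0$ for every $k\ge1$. This is clear for $k=1$. For $k\ge2$, it follows from (27), $W_k^\xi>0$ and
$$\frac{\xi_{k+1}-\xi_k}{\xi_k-\xi_{k-1}}\ge\Big(\frac{k-1}{k+1}\Big)^{1/2}\ge1-\frac1k\ge\mu_k .$$

*Step 3: (28) holds for all but finitely many pairs.* It is trivial for $j=k$. For $j\ne k$, put $l=\min\{j,k\}$, $u=\vartheta_k-\vartheta_j$ and $\zeta=(k/j)^{p/2}$.

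First suppose that $|u|>u_*$. From (29)–(31) and $\sum_{i\ge l}\delta_i/i=O(\delta_l)$, we obtain
$$\begin{aligned}s\mathcal B^\xi(k,j)&\ge b(\zeta-1-\log\zeta)-C(1+\zeta)\delta_l,\\ s\mathcal B^Y(k,j)&\ge\Psi(0)-\zeta\Psi(u)-C_0|\log\zeta|-C(1+\zeta)\delta_l,\end{aligned}$$
with constants independent of $M$. Moreover, $\Psi(0)-\zeta\Psi(u)\ge\kappa_0-|\zeta-1|$, where $\kappa_0=(1-b)(1-e^{-u_*^2/2})>0$. Choose $M$ so large that

$$\kappa_0-|\zeta-1|-C_0|\log\zeta|+M^2b(\zeta-1-\log\zeta)\ge\tfrac{\kappa_0}4(1+\zeta)\quad\text{for all }\zeta>0. \tag{32}$$

This is possible because (32) holds near $\zeta=1$ for every $M$, while away from $1$ the function $\zeta-1-\log\zeta$ dominates a positive multiple of $1+\zeta+|\log\zeta|$. By (31), we may enlarge $M$ so that $\varphi_k\to-\infty$. For large $l$ we now have $s\mathcal B(k,j)\ge\kappa_0/8$. The right side of (28) is $O(\omega_l^2)$, so (28) holds.

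Next suppose that $|u|\le u_*$. Then $k/j\to1$ as $l\to\infty$. By the definition of $\varphi$, the number $\mathcal B(k,j)$ is a sum of the products
$$\langle G_{i+1}-G_i,\ W_{i'+1}-W_{i'}\rangle,\qquad l\le i,i'<\max\{j,k\},$$
with nonnegative weights that total $(k-j)^2/2$. By (29) and (30), each product equals $s^{-1}\omega_i^2(-\Psi''(\vartheta_{i'}-\vartheta_i)+O(\delta_l))$. This is at least $\omega_l^2/s$ for large $l$, and hence $\mathcal B(k,j)\ge(k-j)^2\omega_l^2/(2s)$. The right side of (28) is $O(|k-j|\omega_l^3)$, so (28) again holds for large $l$.

It remains to consider pairs with one index fixed. For fixed $j$, weak convergence of $\Gamma(\vartheta_k)$ to $0$ gives
$$\mathcal B(k,j)=k^{p/2}\big(-M^2G_j^\xi+o(1)\big)+O(\log k)\to\infty .$$
For fixed $k$, we have $\mathcal B(k,j)=-\varphi_j+O(1)\to\infty$ as $j\to\infty$. The right side of (28) is bounded, so only finitely many pairs violate (28).

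*Step 4: repairing the remaining pairs.* Run Algorithm 1 with $\tau=\infty$ on $\phi_1=\psi$, $\phi_2=0$, where $\psi(x)=\frac\ell2x^2-x$ on $\mathbb R$ and $0<\ell<L$. Denote its iterates by $\hat x_k$, and its points $w_k,z_k,y_k$ by $\hat w_{k,1},\hat w_{k,2},\hat w_{k,3}$.

These points are polynomials in $\ell$, and each gradient step raises the degree by exactly one. Thus $\hat w_{k,i}$ has degree $3k+i-5$, with the convention $\deg0=-1$. For all but countably many $\ell$, the points $\hat w_{k,i}$ are therefore pairwise distinct. Fix such an $\ell$. Then $\{\hat x_k\}$ is bounded, by (15) and Lemma 10 with $v=1/\ell$.

Append one coordinate and consider the triples
$$\Big((W_{k,i},M'\hat w_{k,i}),\quad(G_k,M'\psi'(\hat w_{k,i})),\quad\varphi_k-c_{k,i}\|G_k\|^2+M'^2\psi(\hat w_{k,i})\Big).$$
The slack of each pair of distinct triples increases by
$$M'^2\,\tfrac\ell2\big(1-\tfrac\ell L\big)(\hat w_{k,i}-\hat w_{j,i'})^2>0 .$$
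By Step 3, all slacks are nonnegative once $M'$ is large. The constants $M$, $\ell$ and $M'$ do not depend on $N$.

*Step 5: conclusion.* Apply Lemma 3 to the triples with $k\le N$, in the span of their points and gradients. For the resulting $\phi_1$, the algorithm with $\theta_k=\mu_k$ has iterates $x_k=(X_k,M'\hat x_k)$ for $k\le N$.

Replacing $\phi_1$ by $\varsigma^2\phi_1(\cdot/\varsigma)$ preserves $L$ and multiplies these iterates by $\varsigma$. Since $\tau>0$, a small $\varsigma>0$ makes the safeguard inactive up to time $N$, without changing the ratios $\|d_k\|/\|x_k\|$.

Finally, $\|(X_k,M'\hat x_k)\|\le Ck^{p/2}$. The norms $\|X_k-X_{k-1}\|$ are positive for $k\ge2$ and tend to $\|\Gamma'\|=1$, so they are bounded below by a positive constant. This proves the theorem. $\square$

**Remark 11.** The loss of the $1/\epsilon$ law needs both inertia and viscosity. Without inertia, Theorem 5 gives $N^*(\epsilon)=O(1/\epsilon)$. The three-step structure alone does no harm either. The proof of (10) uses only the inequality of Lemma 1, so by (11) the bound $(t_k-1)\|d_k\|\le\|x_k\|$ also holds when $S$ replaces $T_c$ in (4).

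## 4. Application to Data Classification

In [2], the output weights of an extreme learning machine are computed from a problem of the form (1). By Theorem 4, FISTA started at $0$ meets (5) within $\lceil2/\epsilon\rceil+1$ iterations. This holds for every dataset, activation function, number of hidden nodes and regularization parameter.

Table 1 compares this bound with the largest counts in [2, Table 3]. The comparison is only indicative, because [2] does not specify the starting point of these runs or which FISTA sequence was tested.

**Table 1.** The bound of Theorem 4 and the largest iteration counts reported in [2] over six datasets.

| $\epsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|---|
| Bound for FISTA | 21 | 201 | 2001 | 20,001 | 200,001 |
| FISTA, reported | 11 | 47 | 658 | 5560 | 51,900 |
| AVFBM, reported | 9 | 111 | 817 | 4891 | 47,695 |

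For FISTA, the reported maxima are within a factor of five of the bound at all five tolerances. The counts for AVFBM look similar, but Corollary 7 shows that this pattern does not extend to all convex problems. Our bounds concern the time at which the test is met, and make no claim about the accuracy reached at that time.

## 5. Conclusions

We determined the worst-case stopping time of the relative-change test for three methods started at the origin. With $c\le1/L$, it is asymptotic to $1/\epsilon$ for FBS and to $2/\epsilon$ for FISTA. For AVFBM under (C1)–(C3) with $\tau>0$, it has exact order $\epsilon^{-2/p}$. The worst case of AVFBM with its published parameters is thus of the order of the square of that of FISTA.

The functions in Theorem 6 depend on the horizon $N$ and are not constructed as LASSO objectives. The worst case of AVFBM within the class (1) remains open, as do the cases $p<1$ and general contractions $g$.
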